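# Closed-Form Control with a Prescribed Budget for Avoidable Soft-Constraint Violation in Connected Time-Varying Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehdifar, Bechlioulis and Dimarogonas gave a closed-form law that keeps an uncertain, fully actuated MIMO system in a time-varying hard set and relaxes conflicting soft constraints. Their theorem does not compare the violation with the smallest possible one, and the loop can deadlock while the constraints are compatible. We add three scalar states and obtain the missing guarantee. We assume known kinematics, unlimited inputs, known bounds on the constraint functions, and a bounded connected hard set satisfying a time-uniform Łojasiewicz inequality. The user chooses a tolerance $\eta$, times $T,\tau$, and a fraction $\lambda$. From every safe initial state, the hard constraints always hold. In every interval $I$ after $T$, except for a total time less than $\tau+\lambda|I|$, the soft constraints either hold or are within $\eta$ of their global optimum over the hard set. The input is continuous, and neither convexity nor invexity is needed. For $\lambda>0$, all signals are bounded and the constrained state has speed $O(1/\tau+1/\lambda)$. An example shows that no controller can improve this order in general. The escape mechanism is an exhaustive search, so the constant can be very large.

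## 1. Introduction

Many control tasks combine safety requirements, which must never fail, with performance requirements, which may yield when the two conflict. Control barrier functions usually express this priority through a model-based optimization [1]. Funnel control [2] and prescribed performance control [3] instead use explicit feedback laws that need almost no model. Recent extensions cover model-free barrier functions of higher relative degree [4] and star-shaped funnels [5].

Within this line of work, [6] treats conflicting hard and soft constraints of box type. The design in [7] treats general constraints of a single priority and, under an invexity assumption, seeks a least-violating solution when they are infeasible.

The closest result is [8, Theorem 1]. It admits general hard and soft sets, and proves boundedness and invariance of the intersection of the hard set with a relaxed soft set. The relaxation, however, need not be small. The state can stall forever outside a soft set that is compatible with the hard one. Even when recovery occurs, its duration depends on the unknown plant. Resolving these deadlocks and relaxing the regularity of the hard boundary are both left open in [8].

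Deadlocks have a topological cause: obstacles generally prevent global asymptotic stabilization by smooth static feedback [9]. Navigation functions [9] and their extremum-seeking versions [10] therefore succeed from almost all initial states. Hybrid feedback covers all initial states for particular models and obstacle shapes [11, 12]. Prescribed optimality bounds are available for strongly convex programs [13]. We know of no earlier closed-form law that prescribes the duration of avoidable violation for an unknown plant under moving nonconvex constraints.

**Contributions:** We consider the plant class of [8], with known kinematics and no input limits. The hard set is bounded and connected and satisfies a time-uniform Łojasiewicz inequality. Unlike [8], our design uses numerical bounds on the known constraint functions.

*(i) Guarantees:* Theorem 1 retains the invariance conclusion of [8] and adds a user-prescribed bound on the time spent in avoidable violation. The benchmark is the global optimum over the hard set, up to a chosen tolerance. The bound holds for every safe initial state and every admissible plant. All signals are bounded whenever the permitted long-run fraction of such times is positive.

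*(ii) Constraint class:* The soft constraints need not be invex, coercive or feasible. The gradient of the hard constraint function may vanish on its boundary. Corollary 1 also establishes this last relaxation for the unmodified law of [8].

*(iii) Sharpness:* For fixed plant, constraints and tolerance, our speed bound has the best possible order in the budget, and exceptional times cannot be excluded in general (Proposition 2). For concave constraints, a simpler law does exclude them (Proposition 1).

The barrier terms and the basic relaxation law come from [8], and the recursion from [3]. Comparing the state with an online estimate of the best constraint value follows [7]. Cycling through candidates until one works is in the spirit of universal adaptive control [14] and universal traversal sequences [15]. The budget has the form of a burstiness constraint [16]. Our main new ingredient is a family of safe, reversible excursions whose drift is bounded independently of the speed at which they are run.

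**Notations:** We write $[y]_+=\max\{y,0\}$, $\nabla=\nabla_{x_1}$, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. A map of time and state is *uniformly bounded* if it is bounded on $\mathbb R_{\ge0}\times K$ for every compact $K$. The switch $S(y)$ equals $0$ for $y\le0$, $3y^2-2y^3$ on $[0,1]$, and $1$ for $y\ge1$. Its derivative is Lipschitz and lies in $[0,3/2]$.

## 2. Problem Formulation

Consider
$$
\dot x_i=f_i(t,\bar x_i)+G_i(t,\bar x_i)x_{i+1},\qquad i=1,\dots,r,\qquad x_{r+1}:=u,\tag{1}
$$
where $x_i,u\in\mathbb R^n$, $\bar x_i=(x_1,\dots,x_i)$, and $x=\bar x_r$ is measured.

**Assumption 1.** The maps $f_i,G_i$ are measurable in $t$, continuous in the state and uniformly bounded. For $i\ge2$, $G_i+G_i^\top\succeq2\underline gI_n$ with some $\underline g>0$. Apart from $G_1$, these maps and their bounds are unknown.

**Assumption 2.** The matrix $G_1$ is known, $C^1$ and nonsingular. Its inverse and its first derivatives are uniformly bounded.

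The hard and soft constraints are $\psi_{\star j}(t,x_1)>0$, $j=1,\dots,m_\star$, with $\star=h$ and $\star=s$, respectively. Following [8], fix $\nu>0$ and put
$$
\alpha_\star=-\frac1\nu\ln\sum_{j=1}^{m_\star}e^{-\nu\psi_{\star j}},\qquad 
\Omega_\star(t)=\{x_1:\alpha_\star(t,x_1)>0\}.
$$
Since $\alpha_\star\le\min_j\psi_{\star j}$, all constraints of a class hold on its set $\Omega_\star(t)$. Our results are stated for these consolidated functions and sets.

**Assumption 3.** The maps $\psi_{\star j}$ and $\nabla\psi_{\star j}$ are $C^1$ in $(t,x_1)$. They and their first derivatives are uniformly bounded.

**Assumption 4.** For all $t\ge0$, the set $\Omega_h(t)$ is nonempty, connected and contained in $\mathbb B=\{\|x_1\|\le R\}$. Moreover, $x_1(0)\in\Omega_h(0)$.

**Assumption 5.** There are $a_0,c>0$ and $q\in[0,1)$ such that, for all $t\ge0$,
$$
\|\nabla\alpha_h\|\ge c\,\alpha_h^{\,q}\qquad\text{whenever }0<\alpha_h\le a_0 .\tag{2}
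$$

Let $L>0$ bound $|\alpha_s|$, $\|\nabla\alpha_\star\|$ and $|\partial_t\alpha_\star|$ on $\mathbb R_{\ge0}\times\mathbb B$. Since $[\alpha_h]_+$ vanishes outside $\mathbb B$, it is globally $L$-Lipschitz in each of $t$ and $x_1$. The design uses $R,L,a_0,c,q$, which depend only on the constraints.

**Remark 1.** The case $q=0$ of (2) is the time-uniform form of the regular-boundary condition [8, Assumption 11]. For stationary or periodic constraints, it follows from that condition by compactness.

Some uniformity is needed in [8] as well. Take $\dot x_1=u\in\mathbb R$, $\alpha_h=(1-x_1^2)(x_1^2+e^{-t})$, $\alpha_s=1-x_1^2$ and $x_1(0)=0$. The law of [8] gives $x_1\equiv0$, so its barrier $1/\alpha_h=e^t$ is unbounded. Similarly, the derivative bound in Assumption 2 is used implicitly in [8] when the first virtual control is differentiated.

**Remark 2.** Łojasiewicz's inequality states that, near any zero of a real-analytic function $\alpha$, one has $\|\nabla\alpha\|\ge c|\alpha|^q$ for some $c>0$ and $q\in(0,1)$; see [17]. By compactness, Assumption 5 therefore holds for all stationary real-analytic hard constraints with bounded $\Omega_h$, however degenerate the boundary is.

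The best soft value compatible with safety is
$$
\alpha^*(t)=\sup_{z\in\Omega_h(t)}\alpha_s(t,z).
$$
Given $\eta,T>0$, define the set of times of *avoidable violation*,
$$
\mathcal V=\big\{t\ge T:\ \alpha_s(t,x_1(t))\le\min\{0,\alpha^*(t)-\eta\}\big\}.
$$
It is measurable because $\alpha^*$ is lower semicontinuous. At any other time $t\ge T$, the soft constraints hold or $\alpha_s$ is within $\eta$ of its best safe value. If $\alpha^*(t)\ge\eta$ at such a time, they hold exactly.

**Objective:** Given $\tau>0$ and $\lambda\in[0,1)$, find a continuous closed-form law that keeps $x_1(t)\in\Omega_h(t)$ for all $t\ge0$ and ensures
$$
|\mathcal V\cap I|<\tau+\lambda|I|\qquad\text{for every bounded interval }I\subset[T,\infty).\tag{3}
$$
Under (3), every episode of avoidable violation is shorter than $\tau/(1-\lambda)$. Such episodes occupy a long-run fraction of time at most $\lambda$. For $\lambda=0$, their total duration is at most $\tau$.

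## 3. Main Results

We first construct a finite family of escape paths and an estimate of $\alpha^*$. We then give the control law and state its guarantees in Theorem 1 and Corollary 1.

### 3.1. A Library of Escape Paths

Choose $a>0$ so small that
$$
7a\le a_0,\qquad 8a+\frac{L(7a)^{1-q}}{c(1-q)}\le\eta,\tag{4}
$$
and set
$$
d=\frac aL,\qquad \mu=L+\frac{L^2}{ca^q},\qquad K_b(t)=\{z:\alpha_h(t,z)\ge b\},\qquad A(t)=\max_{z\in K_{4a}(t)}\alpha_s(t,z).
$$
The controller does not evaluate $A$ or $\alpha^*$.

Let $y_0,\dots,y_{Q-1}$ be the points of $(d/\sqrt n)\mathbb Z^n$ of norm at most $2R+d$. Every point of norm at most $2R$ is within $d/2$ of one of them.

Fix an integer $N\ge1$. For $k=1,\dots,Q^N$, let $b_0=0$ and let $b_1,\dots,b_N$ be the grid points indexed by the $N$ base-$Q$ digits of $k-1$. The path
$$
p_k(s)=\sum_{j=1}^N(b_j-b_{j-1})\,S(Ns-j+1),\qquad s\in[0,1],
$$
traces the polygon with these vertices and has a Lipschitz derivative.

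We call this library *complete* if, for every $t\ge0$ and all $z,z'\in K_{4a}(t)$, some $k$ satisfies
$$
z+p_k(s)\in K_{3a}(t)\quad\text{for all }s\in[0,1],\qquad \|z+p_k(1)-z'\|\le d/2 .\tag{5}
$$
By Lemma 1 in Appendix B, the choice $N=Q$ is always complete. Any smaller $N$ for which (5) holds may be used.

### 3.2. Estimating the Best Safe Value

Put
$$
\Delta=\frac{\min\{T,a/\mu\}}{Q+1},\qquad k_\ell=\mu+\frac{2L+a}{\Delta}.
$$
A virtual probe $y^{\mathrm p}(t)=y_{\lfloor t/\Delta\rfloor\bmod Q}$ cycles through the grid and drives the peak detector
$$
\dot\ell=k_\ell\,S\!\left(\frac{\alpha_h(t,y^{\mathrm p})}a-4\right)S\!\left(\frac{\alpha_s(t,y^{\mathrm p})-\ell}a\right)-\mu,\qquad \ell(0)=-L.\tag{6}
$$
By Lemma 2 in Appendix B, $\ell$ is bounded and Lipschitz, and
$$
\ell(t)\le A(t)\quad(t\ge0),\qquad \ell(t)\ge\alpha^*(t)-\eta+4a\quad(t\ge T).\tag{7}
$$
Thus the level $\ell$ is always attainable with a safety margin, and after time $T$ it is nearly optimal.

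### 3.3. Controller Design

The constants $k_h,k_s,k_\rho,k_2,\dots,k_r$ and $\delta_h,\delta_\gamma,\delta_s$ below are arbitrary positive numbers.

**Step 1-a.** Choose $\rho_0\le0$ with $\rho_0<\alpha_s(0,x_1(0))$, and put $\rho^{\mathrm n}(t)=\rho_0[1-t/T]_+^2$. With a relaxation state $\rho$, define
$$
e_s=\alpha_s-\rho^{\mathrm n}+\rho,\qquad \varepsilon_s=1/e_s,\qquad \varepsilon_h=1/\alpha_h .
$$
The virtual soft set is $\tilde\Omega_s(t)=\{z:\alpha_s(t,z)>\rho^{\mathrm n}(t)-\rho(t)\}$.

**Step 1-b.** As in [8], put
$$
\gamma=\varepsilon_h\nabla\alpha_s^\top\nabla\alpha_h,\qquad \varphi_h=S(1-\alpha_h/\delta_h),\qquad \varphi_\gamma=S(-\gamma/\delta_\gamma),
$$
$$
v_s=k_s\varepsilon_s^2\nabla\alpha_s,\qquad v_h=\varphi_hk_h\varepsilon_h^2\nabla\alpha_h .
$$

**Step 1-c.** Define the violation indicator
$$
\chi=S(2\rho\varepsilon_s-1)\;S\!\left(\frac{\min\{\ell,4a\}-\alpha_s}{a}-3\right).\tag{8}
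$$
It drives a gain $\kappa$ and a phase $\sigma$:
$$
\tau\dot\kappa=\kappa^2\chi-\lambda(\kappa^2-1),\qquad \tau\dot\sigma=[\kappa^2-4]_+\,\chi,\qquad \kappa(0)=1,\quad\sigma(0)=0.\tag{9}
$$
Let $P=Q^N+1$, $k=\lfloor\sigma\rfloor\bmod P$ and $\beta=S(\alpha_h/a-1)$. The escape velocity is $v_e=\dot\sigma F$, where $\dot\sigma$ is given by (9) and
$$
F(t,x_1,\sigma)=
\begin{cases}
10\,a\,c^{-2}\sin^2(\pi\sigma)\,\alpha_h^{-2q}\,\nabla\alpha_h,&k=0,\\[2pt]
\pi\sin(2\pi\sigma)\,\beta\,p_k'\big(\sin^2(\pi\sigma)\big),&k\ge1.
\end{cases}\tag{10}
$$
Both expressions vanish at integer $\sigma$, so $F$ is Lipschitz in $\sigma$. It is also $P$-periodic, so $\sigma$ can be stored as an angle.

**Step 1-d.** Put $\omega=\big[\delta_s-\|\nabla\alpha_s\|^2-[\alpha_s]_+\big]_+$ and
$$
\dot\rho=-\varphi_\gamma\nabla\alpha_s^\top v_h-k_\rho\rho-\nabla\alpha_s^\top v_e+k_s\varepsilon_s^2\,\omega,\qquad\rho(0)=0.\tag{11}
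$$
The first virtual control is
$$
s_1=G_1^{-1}(v_s+v_h+v_e).\tag{12}
$$

**Step $i$ ($2\le i\le r$).** Let $e_i=x_i-s_{i-1}$. Choose $C^1$ functions $\vartheta_{ij}$ that are bounded, bounded away from zero and have bounded derivatives, with $\vartheta_{ij}(0)>|e_{ij}(0)|$. Define
$$
\hat e_{ij}=\frac{e_{ij}}{\vartheta_{ij}},\qquad 
\varepsilon_{ij}=\ln\frac{1+\hat e_{ij}}{1-\hat e_{ij}},\qquad 
\Xi_i=\operatorname{diag}_j\frac{2}{\vartheta_{ij}(1-\hat e_{ij}^2)},\qquad s_i=-k_i\Xi_i\varepsilon_i .\tag{13}
$$
Since $v_e(0)=0$, these choices can be made independently of $\tau$ and $\lambda$.

**Step $r+1$.** Apply $u=s_r$.

***Design Philosophy for Step 1:*** The quantity $\tau/\kappa$ is the unspent time budget. Violation drains it at rate $\chi$, and it refills at a rate of at most $\lambda$. The escape term switches on once half of the budget is spent.

In the phase slot $k=0$, the state retreats from the hard boundary. In every other slot, it follows one library path outwards and then backwards. The factor $\beta$ stops this motion short of the boundary. With frozen constraints and no other velocity, each excursion returns exactly to its starting point, even when an obstacle deforms it.

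In a fast cycle, all paths are therefore tried from nearly the same point. One of them leads to a region where $\chi=0$, and there the phase stops. Hence a full cycle cannot be completed quickly, and this is what bounds $\kappa$.

The third term of (11) cancels the effect of the excursions on $e_s$. The fourth relaxes the soft constraints near critical points where $\alpha_s$ is small or negative, and replaces the invexity assumption.

### 3.4. Stability Analysis

**Theorem 1.** *Let Assumptions 1–5 hold, let $\eta,T,\tau>0$ and $\lambda\in[0,1)$, and choose $a$ by (4) and a complete library, for instance $N=Q$. Then (1) under the law (6), (8)–(13) has a solution. Every maximal solution is defined on $[0,\infty)$, has a continuous input, and satisfies the following.*

*(i) For all $t\ge0$, $x_1(t)\in\Omega_h(t)\cap\tilde\Omega_s(t)$ and $\varepsilon_h,\varepsilon_s,\rho\in[0,C]$.*

*(ii) The violation budget (3) holds.*

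*(iii) If $\lambda>0$, all closed-loop signals are bounded, with $\sigma$ taken modulo $P$, and*
$$
\|\dot x_1(t)\|\le C\left(\frac1\tau+\frac1\lambda\right)\quad\text{for almost all }t\ge0 .
$$

*The constant $C$ depends on the plant, the constraints, the initial state and the other design parameters, but not on $\tau$ or $\lambda$.*

*Proof.* See Appendix A. ∎

Part (ii) excludes permanent deadlock in avoidable violation for every trajectory, with a recovery time that does not depend on the plant. This is consistent with the obstruction in [9]. We claim neither that the soft set is invariant nor that all trajectories lie in it at a common instant.

**Remark 3.** As long as $\omega=0$ and $\kappa\le2$, the input is exactly that of [8]. If $\omega$ and $\varphi_h\varphi_\gamma$ vanish along the trajectory, then $\rho\equiv0$, because $\chi=0$ for $\rho<e_s/2$. The soft constraints then hold at every $t\ge T$, so the conflict-free guarantee of [8] is preserved.

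**Remark 4.** At each instant, the law evaluates the constraints at two points, their gradients at one point, and one edge of one path. It uses no preview and no time derivatives of the constraints. The cost lies in speed: the probe scans $Q$ points, and an escape may try $Q^N$ paths. We do not claim that the dependence of $C$ on $n$, $\eta$ or the geometry is efficient.

**Corollary 1.** *Set $v_e=0$ and omit $\ell,\kappa,\sigma$. Under Assumptions 1–5, even without connectedness, every maximal solution is global and bounded and satisfies Theorem 1(i). In particular, this holds for the unmodified law of [8] whenever*
$$
\inf_{t\ge0,\ z\in\Omega_h(t)}\big(\|\nabla\alpha_s(t,z)\|^2+[\alpha_s(t,z)]_+\big)>0 .
$$

*Proof.* With $v_e=0$, Parts 2 and 3 of Phase II in Appendix A are not needed, and the other arguments do not use connectedness. For the last claim, take $\delta_s$ equal to the infimum, so that $\omega\equiv0$. ∎

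### 3.5. From a Time Budget to a Pointwise Bound

For concave constraints, no search is needed. The following complement combines a funnel with the standard interior-point optimality certificate; compare [13, 18]. Put
$$
\Gamma=\nabla\alpha_s+\frac\eta3\varepsilon_h\nabla\alpha_h-\frac{\eta}{6R^2}x_1,\qquad
\vartheta_1(t)=\frac\eta{6R}+\|\Gamma(0,x_1(0))\|\,[1-t/T]_+^2 .
$$

**Proposition 1.** *Let Assumptions 1–5 hold, with $\alpha_h$ and $\alpha_s$ concave in $x_1$. Replace Step 1 by $s_1=G_1^{-1}\Gamma/(\vartheta_1^2-\|\Gamma\|^2)$. Then every maximal solution is global, all signals are bounded, $x_1(t)\in\Omega_h(t)$ for all $t\ge0$, and $\alpha_s(t,x_1(t))>\alpha^*(t)-\eta$ for all $t\ge T$.*

*Proof.* Consider a maximal solution in the domain where $\alpha_h>0$, $m:=\vartheta_1^2-\|\Gamma\|^2>0$ and $|\hat e_{ij}|<1$. There $\varepsilon_h\|\nabla\alpha_h\|$ is bounded, so (2) bounds $\varepsilon_h$. Hence the first derivatives of $\Gamma$ are bounded.

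Concavity gives $\partial\Gamma/\partial x_1\preceq-\frac{\eta}{6R^2}I_n$. Since $\dot x_1-\Gamma/m$ is bounded,
$$
\dot m\ge\frac{\eta}{3R^2}\left(\frac{\vartheta_1^2}{m}-1\right)-C'
$$
for some constant $C'$. Thus $m$ stays bounded away from zero, and $s_1$ is bounded and Lipschitz in time. Part 4 of Phase II and Phase III of Appendix A now give boundedness and global existence.

For $z\in\Omega_h(t)$, concavity gives $\nabla\alpha_h^\top(z-x_1)\ge-\alpha_h(t,x_1)$. Therefore
$$
\alpha_s(t,z)-\alpha_s(t,x_1)\le\nabla\alpha_s^\top(z-x_1)\le2R\|\Gamma\|+\frac\eta3+\frac\eta3 .
$$
The right side is less than $\eta$ for $t\ge T$. ∎

## 4. Analytical Examples

Both examples have $n=2$ and
$$
\alpha_h=(\|x_1\|^2-1)(9-\|x_1\|^2),\qquad \alpha_s=\tfrac14-\big(x_{1,1}-m(t)\big)^2-4x_{1,2}^2 .\tag{14}
$$
The hard set is the annulus $1<\|x_1\|<3$. For the two choices of $m$ below, these constraints satisfy our assumptions and those of [8].

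**Example 1 (deadlock).** Let $m\equiv2$, $\dot x_1=u$ and $x_1(0)=(-2,0)$. The soft set lies inside the hard set, and $\alpha^*=1/4$.

On the first coordinate axis, both gradients are parallel to that axis. The law of [8] therefore keeps the state in $(-3,-1)\times\{0\}$, where $\alpha_s<-8$, so $\mathcal V=[T,\infty)$. Under our law with $\eta\le1/4$, the soft constraint fails for a time less than $\tau+\lambda|I|$ in each bounded interval $I\subset[T,\infty)$.

**Example 2 (sharpness).** Let $m(t)=2\sin t$, so that the soft set repeatedly passes through the obstacle. The next result concerns arbitrary curves. It thus applies even to controllers with a perfect model, preview or discontinuous inputs.

**Proposition 2.** *In Example 2, let $\eta\le1/4$, $\tau\le1$ and $\lambda\le1/2$. No continuous curve $x_1:[0,\infty)\to\Omega_h$ has $\mathcal V=\emptyset$. If such a curve is $V$-Lipschitz and satisfies (3), then $\lambda>0$ and*
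$$
V\ge\max\left\{\frac1{2\tau},\frac1{\pi\lambda}\right\}.
$$

*Proof.* Points on the first axis show that $\alpha^*(t)\ge-3/4$. Hence every $t\ge T$ with $\alpha_s(t,x_1(t))\le-1$ belongs to $\mathcal V$. In the strip $|x_{1,1}|\le1/2$, safety forces $x_{1,2}^2>3/4$ and so $\alpha_s<-1$. All times $t\ge T$ spent in this strip therefore belong to $\mathcal V$.

Suppose that a continuous curve satisfies (3), as it does if $\mathcal V=\emptyset$. On $I_j=[j\pi+\pi/6,\,j\pi+5\pi/6]$ we have $(-1)^jm\ge1$. There, $(-1)^jx_{1,1}\le-1/2$ implies $\alpha_s\le-2$.

Since $|I_j|>2\ge\tau/(1-\lambda)$, each $I_j\subset[T,\infty)$ contains a time outside $\mathcal V$. At that time $(-1)^jx_{1,1}>1/2$. The curve crosses the strip between any two consecutive such times, so $\mathcal V\ne\emptyset$.

If the curve is $V$-Lipschitz, each crossing occupies an interval in $\mathcal V$ of length at least $1/V$. Applying (3) to one crossing gives $1/V\le2\tau$. Applying it to $J$ consecutive crossings gives $J/V\le\tau+\lambda(J+1)\pi$. Letting $J\to\infty$ yields $1/V\le\pi\lambda$. ∎

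Thus the exceptional times in Theorem 1(ii), the restriction $\lambda>0$ in (iii), and the order $1/\tau+1/\lambda$ are all unavoidable in general.

## 5. Conclusions

For fully actuated plants with known kinematics and unlimited inputs, and bounded connected hard sets satisfying (2), a continuous closed-form law can enforce a prescribed time budget for avoidable soft-constraint violation. The guarantee covers every safe initial state and is measured against the global optimum. The resulting speed has the optimal order in the budget.

These results are theoretical, and we report no simulations. Smaller libraries for structured environments, actuator limits, and hard sets that split into several components remain to be studied.

## Appendix A. Proof of Theorem 1

Phase I establishes existence, Phase II derives the estimates, and Phase III excludes finite escape. Differential relations hold almost everywhere.

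**Phase I.** Let $\mathcal D$ be the relatively open set of $(t,x,\rho,\ell,\kappa,\sigma)$, $t\ge0$, on which $\alpha_h>0$, $e_s>0$ and, successively for $i=2,\dots,r$, $|e_{ij}|<\vartheta_{ij}$. It contains the initial point, and $u$ is continuous on it.

The closed-loop vector field is measurable in $t$, continuous in the state and locally bounded. By Carathéodory's existence and continuation theorems [19, Section I.5], a maximal solution exists. Moreover, the graph of a maximal solution with finite endpoint lies in no compact subset of $\mathcal D$. Fix any maximal solution, on $[0,t_{\max})$.

On this interval, $x_1\in\mathbb B$. With $e_{r+1}:=0$,
$$
\dot x_1=w+v_s+v_h+v_e,\qquad w=f_1+G_1e_2,\tag{A.1}
$$
and $w$ is bounded by Assumption 1 and the definition of $\mathcal D$.

The first and last terms of (11) are nonnegative, and $v_e=0$ when $\rho\le0$. Hence $\rho\ge0$. Similarly, (9) gives $\kappa\ge1$ and $\dot\sigma\ge0$.

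All constants in Parts 1 and 2 below are independent of $t_{\max}$, $\tau$ and $\lambda$.

**Phase II (Part 1: the barriers).** By (A.1) and (11), the escape velocity cancels from $\dot e_s$:
$$
\dot e_s=k_s\varepsilon_s^2\big(\|\nabla\alpha_s\|^2+\omega\big)+(1-\varphi_\gamma)\varphi_hk_h\varepsilon_h\gamma-k_\rho\rho+\nabla\alpha_s^\top w+\partial_t\alpha_s-\dot\rho^{\mathrm n}.\tag{A.2}
$$
If $e_s\le\delta_s/2$, then $\alpha_s\le\delta_s/2$ and $\rho\le L+\delta_s/2$. The first of these gives $\|\nabla\alpha_s\|^2+\omega\ge\delta_s/2$. Also, $(1-\varphi_\gamma)\gamma\ge-\delta_\gamma$ always holds. Thus, for some constant $C_0$,
$$
\dot e_s\ge\tfrac12k_s\delta_s\varepsilon_s^2-k_h\delta_\gamma\varepsilon_h-C_0\qquad\text{if }e_s\le\delta_s/2 .\tag{A.3}
$$

If $\alpha_h\le\min\{a,\delta_h/2\}$, then $\varphi_h\ge1/2$ and $\beta=0$, so (10) gives $\nabla\alpha_h^\top v_e\ge0$. Put $g=\varepsilon_h\|\nabla\alpha_h\|$. After enlarging $C_0$, in this region we have
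$$
\dot\alpha_h\ge\tfrac12k_hg^2-k_sL\frac{\varepsilon_s^2}{\varepsilon_h}\,g-C_0,\qquad g\ge c\,\varepsilon_h^{1-q}.\tag{A.4}
$$

Let $M=8k_h\delta_\gamma/(k_s\delta_s)$ and $W=\max\{\varepsilon_h,\varepsilon_s^2/M\}$. Suppose that $W$ reaches a large level $\bar W>W(0)$ for the first time. On a short preceding interval, $W\le\bar W$ and an entry that reaches $\bar W$ is at least $\bar W/2$.

- If this entry is $\varepsilon_s^2/M$, then (A.3) gives $\dot e_s\ge k_h\delta_\gamma\bar W-C_0$.
- If it is $\varepsilon_h$, then (A.4) applies with $\varepsilon_s^2/\varepsilon_h\le2M$ and $g\ge c(\bar W/2)^{1-q}$.

Because $q<1$, we can fix $\bar W$ so large that the relevant inequality applies and has a positive right side. The entry is then decreasing just before it first reaches $\bar W$, which is impossible. Hence $\varepsilon_h$ and $\varepsilon_s$ are bounded.

Since $\rho\ge e_s-L-|\rho_0|$, equation (A.2) now gives $\dot e_s\le C_1-k_\rho e_s$ for some $C_1$. So $e_s$ is bounded, and so is $\rho\le e_s+L$. It follows that $F$ is bounded and that
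$$
\dot x_1=\dot\sigma F+\tilde w,\qquad \tilde w:=w+v_s+v_h,\qquad\|\tilde w\|\le D\tag{A.5}
$$
for some constant $D$.

**Phase II (Part 2: no fast cycles).** For fixed $t$ and $k\ge1$, consider the auxiliary equation
$$
\frac{dz}{ds}=\beta(t,z)\,p_k'(s),\qquad s\in[0,1].\tag{A.6}
$$
Let $Y_k(t,s,z)$ be the value at $0$ of the solution that passes through $z$ at $s$. The function $\beta$ is bounded and $C^1$, with $\|\nabla\beta\|$ and $|\partial_t\beta|$ at most $3L/(2a)$ everywhere. Hence $Y_k$ is globally defined and $C^1$. It is constant along solutions of (A.6), so
$$
\partial_sY_k+(\partial_zY_k)\,\beta\,p_k'=0,\qquad Y_k(t,0,z)=z.\tag{A.7}
$$
Gronwall's inequality, applied to the variational equations, gives
$$
\|\partial_zY_k\|,\ \|\partial_tY_k\|\le E:=\exp\Big(\frac{3L}{2a}\max_k\int_0^1\|p_k'(s)\|\,ds\Big).
$$
Put
$$
D'=E(1+D),\qquad T_w=\frac{a}{\max\{\mu,\,L(1+D')\}} .
$$

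*Claim: $\sigma$ increases by less than $2P$ on every compact time interval of length at most $T_w$.*

Suppose not. Then, within that interval, $\sigma$ traverses $[jP,(j+1)P]$ for some integer $j$. Choose times $t_0<\dots<t_P$ in the interval with $\sigma(t_k)=jP+k$.

*Retreat.* On $[t_0,t_1]$,
$$
\dot\alpha_h\ge\dot\sigma\,\nabla\alpha_h^\top F-L(1+D),\qquad\nabla\alpha_h^\top F\ge0 .
$$
The term $L(1+D)$ causes a total loss of at most $a$. If $\alpha_h\ge5a$ at some time in this interval, then $\alpha_h\ge4a$ at $t_1$. Otherwise, (2) gives $\nabla\alpha_h^\top F\ge10a\sin^2(\pi\sigma)$ throughout, and this contributes a gain of at least $5a$. In both cases, $x_1(t_1)\in K_{4a}(t_1)$.

*Drift of the starting point.* For $t\in[t_k,t_{k+1}]$ with $1\le k<P$, define
$$
\zeta(t)=Y_k\big(t,\sin^2(\pi\sigma(t)),x_1(t)\big).
$$
At both ends of each slot, $\zeta=x_1$. Thus $\zeta$ is absolutely continuous on $[t_1,t_P]$. By (10), (A.5) and (A.7), the terms containing $\dot\sigma$ cancel:
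$$
\dot\zeta=\partial_tY_k+(\partial_zY_k)\,\tilde w .
$$
Consequently,
$$
\|\zeta(t)-x_1(t_1)\|\le D'T_w\qquad\text{on }[t_1,t_P].\tag{A.8}
$$

*A successful excursion.* Let $z'\in K_{4a}(t_1)$ attain $A(t_1)$. Choose $k$ satisfying (5) at time $t_1$ for $z=x_1(t_1)$ and this $z'$. For $t\in[t_k,t_{k+1}]$ and all $s\in[0,1]$, the Lipschitz property of $[\alpha_h]_+$ and (A.8) give
$$
\alpha_h\big(t,\zeta(t)+p_k(s)\big)\ge3a-L(1+D')T_w\ge2a .
$$
So $\beta=1$ along $s\mapsto\zeta(t)+p_k(s)$, and this curve solves (A.6). Uniqueness for (A.6) yields
$$
x_1(t)=\zeta(t)+p_k\big(\sin^2(\pi\sigma(t))\big).
$$

Take an open interval $U$ of phases in this slot, containing $jP+k+\frac12$, on which $\|p_k(\sin^2(\pi\sigma))-p_k(1)\|\le d/2$. Whenever $\sigma(t)\in U$, we have $\|x_1(t)-z'\|\le d+D'T_w$, and therefore
$$
\alpha_s(t,x_1(t))\ge A(t_1)-Ld-L(1+D')T_w\ge A(t_1)-2a .
$$
By (7) and Lemma 1(b), $\ell(t)\le A(t_1)+a$. Thus $\ell-\alpha_s\le3a$, and (8)–(9) give $\dot\sigma=0$ whenever $\sigma\in U$. But $\sigma$ is $C^1$ and traverses $U$. This contradiction proves the claim.

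Subdividing an arbitrary interval, we obtain
$$
\sigma(t)-\sigma(t')\le2P\left(1+\frac{t-t'}{T_w}\right),\qquad0\le t'\le t<t_{\max}.\tag{A.9}
$$

**Phase II (Part 3: the gain and the budget).** For $\kappa\ge3$ we have $\kappa^2\le2(\kappa^2-4)$, so (9) gives
$$
\dot\kappa\le2\dot\sigma-\frac\lambda\tau(\kappa^2-1).\tag{A.10}
$$
Integrating from the last time at which $\kappa=3$ and using (A.9), we find that for every $\lambda\ge0$,
$$
\kappa(t)\le3+4P(1+t/T_w).\tag{A.11}
$$

For $\lambda>0$, put $\kappa_0=\sqrt{9+4P\tau/(\lambda T_w)}$. While $\kappa\ge\kappa_0$, the term subtracted in (A.10) is at least $4P/T_w$. Integrating from the last time at which $\kappa=\kappa_0$ gives $\kappa\le\kappa_0+4P$. Hence
$$
\dot\sigma\le\frac{\kappa^2}\tau\le\frac{18+32P^2}{\tau}+\frac{8P}{\lambda T_w}.
$$
Together with (A.5) and $\lambda<1$, this proves the speed bound in (iii).

Now let $t\in\mathcal V$. Then $\rho^{\mathrm n}=0$ and $\alpha_s\le0$, so $\rho\varepsilon_s\ge1$. By (7), we also have $\min\{\ell,4a\}-\alpha_s\ge4a$. Thus $\chi=1$ on $\mathcal V$. Dividing the first equation of (9) by $\kappa^2$ and integrating over $I=[t',t]$ gives
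$$
|\mathcal V\cap I|\le\int_I\chi\le\tau\left(\frac1{\kappa(t')}-\frac1{\kappa(t)}\right)+\lambda|I|<\tau+\lambda|I| .
$$

**Phase II (Part 4: steps $2\le i\le r$).** Suppose that $\lambda>0$ or $t_{\max}<\infty$. By Part 3, $\kappa$ is then bounded. Consequently, $\dot x_1,\dot\rho,\dot\ell,\dot\kappa,\dot\sigma$ are bounded. By Assumptions 2 and 3 and Part 1, every factor entering (12) is bounded and Lipschitz in time. The same therefore holds for $s_1$.

Inductively, suppose that $\bar x_{i-1}$ is bounded and that $s_{i-1}$ is bounded and Lipschitz. Then $x_i=s_{i-1}+e_i$ is bounded, and
$$
\dot\varepsilon_i=\Xi_i(G_is_i+w_i),\qquad w_i=f_i+G_ie_{i+1}-\dot s_{i-1}-\operatorname{diag}_j(\dot\vartheta_{ij})\,\hat e_i,
$$
with $\|w_i\|\le\bar w_i$ for some constant $\bar w_i$. Assumption 1 gives
$$
\frac{d}{dt}\frac{\|\varepsilon_i\|^2}2\le-k_i\underline g\,\|\Xi_i\varepsilon_i\|^2+\bar w_i\|\Xi_i\varepsilon_i\| .
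$$
The diagonal entries of $\Xi_i$ have a positive lower bound, so the right side is negative for large $\|\varepsilon_i\|$. Hence $\varepsilon_i$ is bounded and each $|\hat e_{ij}|$ stays away from $1$. Then $\Xi_i$, $s_i$ and $\dot\varepsilon_i$ are bounded, and $s_i$ is Lipschitz. This completes the induction and bounds $x$ and $u$.

**Phase III.** If $t_{\max}<\infty$, Phase II and (A.9) bound all states. They also keep $\alpha_h$, $e_s$ and $\vartheta_{ij}-|e_{ij}|$ away from zero. The graph then lies in a compact subset of $\mathcal D$, contrary to Phase I. Thus $t_{\max}=\infty$. Part 1 proves (i), Part 3 proves (ii), and Parts 3 and 4 prove (iii). ∎

## Appendix B. Properties of the Library and of $\ell$

Throughout this appendix, Assumptions 3–5 and (4) hold.

**Lemma 1.** *(a) For $0<b\le a_0$, the set $K_b(t)$ is nonempty, compact and path connected. If $0<\alpha_h(t,z)<b$, then*
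$$
\operatorname{dist}(z,K_b(t))\le\int_{\alpha_h(t,z)}^b\frac{ds}{cs^q}.
$$
*(b) The function $A$ is $\mu$-Lipschitz.*

*(c) The library with $N=Q$ is complete.*

*Proof.* (a) Fix $t$. From $z\in\Omega_h(t)$, follow the field $\nabla\alpha_h/\|\nabla\alpha_h\|^2$ for time $[b-\alpha_h(t,z)]_+$. By (2), this motion is well defined. It raises $\alpha_h$ at unit rate and has speed at most $1/(c\alpha_h^q)$, which gives the distance bound.

The endpoint map is a continuous retraction of $\Omega_h(t)$ onto $K_b(t)$. The set $\Omega_h(t)$ is nonempty, open and connected, hence path connected. So $K_b(t)$ is nonempty and path connected. It is also closed and bounded.

(b) Let $|t-t'|\le d$, and let $z$ attain $A(t)$. Then $\alpha_h(t',z)\ge4a-L|t-t'|\ge a$. By (a), $z$ is within $L|t-t'|/(ca^q)$ of $K_{4a}(t')$. Hence $A(t')\ge A(t)-\mu|t-t'|$. Exchanging $t$ and $t'$ and subdividing longer intervals proves the claim.

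(c) Join $z$ to $z'$ by a path in $K_{4a}(t)$. Choose points $z=z_0,\dots,z_J=z'$ on it with consecutive distances at most $d/2$. Round each $z_j-z$ to a grid point $b_j$ within $d/2$, taking $b_0=0$.

The segment from $z+b_{j-1}$ to $z+b_j$ lies within distance $d$ of $z_j$, and hence in $K_{3a}(t)$. Erasing loops from $b_0,\dots,b_J$ leaves at most $Q-1$ of these segments. Repeating the last vertex as needed gives a library path satisfying (5). ∎

**Lemma 2.** *The solution of (6) is bounded and Lipschitz and satisfies (7).*

*Proof.* The right side of (6) is bounded, so $\ell$ is global and Lipschitz.

Suppose that $\ell(t)>A(t)$. Either $\alpha_h(t,y^{\mathrm p})\le4a$ or $\alpha_s(t,y^{\mathrm p})\le A(t)<\ell(t)$, so one of the switches in (6) vanishes. Thus $\dot\ell=-\mu\le\dot A$ at almost all such times. Since $\ell(0)\le A(0)$, we obtain $\ell\le A\le L$.

Put $T_0=(Q+1)\Delta$, so that $T_0\le T$ and $LT_0\le\mu T_0\le a$. On $[0,T_0]$ we have $\ell\ge-L-a$.

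Fix $t\ge T_0$ and let $B(t)=\max_{z\in K_{7a}(t)}\alpha_s(t,z)\in[-L,L]$. Choose a grid point $y$ within $d$ of a maximizer. For all $t'\in[t-T_0,t]$,
$$
\alpha_h(t',y)\ge5a,\qquad\alpha_s(t',y)\ge B(t)-2a .
$$
This time interval contains a full dwell of the probe at $y$, of length $\Delta$. During that dwell, $\dot\ell=(2L+a)/\Delta$ whenever $\ell\le B(t)-3a$. If $\ell\ge-L-4a$ when the dwell begins, then $\ell\ge B(t)-3a$ when it ends. Since $\dot\ell\ge-\mu$, it follows that
$$
\ell(t)\ge B(t)-4a\ge-L-4a .\tag{B.1}
$$
The dwell begins no later than $t-\Delta$. Induction over time steps of length $\Delta$ therefore proves (B.1) for all $t\ge T_0$.

Finally, Lemma 1(a) and (4) give
$$
B(t)\ge\alpha^*(t)-\frac{L(7a)^{1-q}}{c(1-q)}\ge\alpha^*(t)-\eta+8a .
$$
Combining this with (B.1) proves the second inequality in (7). ∎
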